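# Folded Vicious Walkers and Shifted Young Tableaux

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the vicious walkers of Hikami and Imamura in the balanced case, where each normal step is paired with a super step of the same weight and direction. For walkers that start and end in the packed state, the trajectory folded along the diagonal of the Young diagram has the law of two independent shifted Schur processes superposed. The proof gives a coupling for all nonnegative weights with finite partition function. At each time, the first $k$ walkers of the two models occupy the same positive sites, except with probability at most $C_k$ times the largest atom of their laws. For fixed $k$ the two models therefore have the same continuous scaling limits. When the two specializations are equal and are $N$ times a fixed nonzero analytic one, we find the exact range of this agreement. The first $k$ rows and columns of the hook diagram, measured from the diagonal, approach the rows of two independent shifted diagrams in total variation if and only if $k=o(N)$.

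## 1 Introduction

Many problems on non-intersecting paths and Young tableaux lead to the Tracy–Widom distribution of random matrix theory [1, 2]. Two such problems appeared in 2002. Hikami and Imamura [3] introduced vicious walkers with "normal" and "super" steps, which are counted by hook Schur functions. Tracy and Widom [4] introduced the shifted Schur measure, which is built from Schur $Q$-functions. In a note added to their paper, Hikami and Imamura observed that the two limit theorems have identical constants when the numbers of normal and super steps agree. They asked for the connection behind this.

Further limit theorems for the shifted models have since been obtained from their Pfaffian correlation functions [5, 6, 7]. On the algebraic side, the square of a BKP tau function is a KP tau function [8]. Forms of this fact relate $Q$-functions to Schur functions [9, 10, 11], spin characters to linear characters [12], and the Bures ensemble to the Cauchy two-matrix model [13]. These identities concern two copies of the shifted model taken together. As far as we know, no bound was available on the distance between a single copy and the hook model.

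In this paper we show that the leading walkers of the two models can be realized as the same random variables. For fixed $k$, the first $k$ walkers agree with high probability whenever their laws have small atoms, whatever the nonnegative weights. For equal analytic specializations of size $N$, the agreement extends to $o(N)$ walkers and no further.

We first fix notation (see Ref. [14]). The content of the box $(i,j)$ is $j-i$. A strict partition $\mu$ is identified with the set of its parts, and also with its shifted diagram, whose $i$-th row has contents $0,\dots,\mu_i-1$. An ordinary or shifted skew diagram is a *strip* if it has at most one box of each content. Its number $c$ of connected components is then the number of maximal runs of consecutive contents.

Let $S_{\lambda/\kappa}(\mathbf x)$ be the hook Schur function in which both alphabets equal $\mathbf x$. In one variable,

$$
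S_{\lambda/\kappa}(a)=2^{c}a^{|\lambda/\kappa|},\qquad
Q_{\mu/\kappa}(a)=2^{c}a^{|\mu/\kappa|},\qquad
P_{\mu/\kappa}=2^{\ell(\kappa)-\ell(\mu)}Q_{\mu/\kappa}
\tag{1.1}
$$

for strips, and these functions vanish otherwise. The branching rule determines them in several variables. They are polynomials in the odd power sums, and $S_{\lambda'/\kappa'}=S_{\lambda/\kappa}$. The balanced hook Schur measure and the shifted Schur measure are

$$
\frac{S_\lambda(\mathbf x)S_\lambda(\mathbf y)}{Z^2},\qquad
\frac{P_\mu(\mathbf x)Q_\mu(\mathbf y)}{Z},\qquad
Z=\prod_{i,j}\frac{1+x_iy_j}{1-x_iy_j}.
\tag{1.2}
$$

We cut $\lambda$ just below its main diagonal and set

$$
\lambda^+_i=\max(\lambda_i-i+1,0),\qquad \lambda^-_i=\max(\lambda'_i-i,0).
\tag{1.3}
$$

This is a bijection from partitions to pairs of strict partitions satisfying

$$
\ell(\lambda^+)-\ell(\lambda^-)\in\{0,1\}.
\tag{1.4}
$$

The *fold* of $\lambda$ is the multiset union $\lambda^+\uplus\lambda^-$.

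The plan is as follows. In section 2 we show that the folded hook process is the union of two independent shifted processes, and we construct a coupling (Theorem 1). The one-time identity for the measures (1.2) is a probabilistic reading of Orlov's identity [10], but the coupling is what we need later. It uses the standard device of exchanging colours along paths, which was applied to reflection symmetry in Refs. [15, 16] and to free end points in Ref. [17].

In section 3 we bound the probability that the coupled leading walkers differ (Theorem 2). In section 4 we bound the total variation distance on any interval of positive sites when the two specializations are equal (Theorem 3). Section 5 contains the consequences for scaling limits, including the threshold $k=o(N)$ (Theorem 5). Section 6 treats special cases, and section 7 concludes.

## 2 Vicious Walkers and Folding

We put the $j$-th walker at $\lambda_j-j+1$, which transposes the convention of Ref. [3]. A normal step to the right adds a vertical strip, and a super step adds a horizontal strip. One of each, with weight $a$ per unit displacement, gives the weight $S_{\lambda/\kappa}(a)$. We call such a pair a *step*.

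Fix $T$ steps, each directed right or left, with weights $a_1,\dots,a_T\ge0$. The *hook process* and the *shifted process* have the weights

$$
W=\prod_{\text{right}}S_{\lambda(t)/\lambda(t-1)}(a_t)\prod_{\text{left}}S_{\lambda(t-1)/\lambda(t)}(a_t),
\tag{2.1}
$$

$$
W'=\prod_{\text{right}}P_{\mu(t)/\mu(t-1)}(a_t)\prod_{\text{left}}Q_{\mu(t-1)/\mu(t)}(a_t).
\tag{2.2}
$$

For given strict partitions $\alpha,\beta$, the boundary conditions are

$$
\lambda^\pm(0)=\mu(0)=\alpha,\qquad \lambda^\pm(T)=\mu(T)=\beta .
$$

We assume $0<\sum W'<\infty$, and we call $\alpha=\beta=\emptyset$ the *packed case*. If in this case all right steps come first, the laws at the turning time are (1.2).

**Gates.** View a strict partition as a set of particles on $\{1,2,\dots\}$. For $x\ge1$, *gate* $x$ may move a particle from $x$ to $x+1$ if the latter is vacant. Gate $0$ may create a particle on site $1$ if it is vacant. Thus gate $x$ adds at most one box, of content $x$.

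We realize a right step by applying the gates in the order

$$
\dots,2,1,0,1,2,\dots,
$$

with finitely many moves, each of weight $a$ (cf. Ref. [18]). This produces the weight $P_{\mu/\kappa}(a)$, as we now check.

Gate $x$ cannot act twice, since site $x+1$ is still occupied at its second turn. So only strips occur. In a given strip, the diagram dictates which of two boxes of contents $x$ and $x+1$ is added first. The box $x+1$ comes first exactly when it is added on the descending pass. The only freedom is therefore the pass used by the box of least content in each run. This gives two choices, or one if that content is $0$, in agreement with (1.1).

A left step is realized by reversing time. Creations minus annihilations equal $\ell(\beta)-\ell(\alpha)$. Up to the constant $2^{(\ell(\alpha)-\ell(\beta))/2}$, the weight (2.2) is therefore obtained by giving every move at gate $0$ an extra factor $\sqrt2$.

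Next consider the hook process. For $x\ge0$, the contents $x$ and $-x-1$ of $\lambda$ become the content $x$ of $\lambda^+$ and of $\lambda^-$, respectively. So $\lambda/\kappa$ is a strip if and only if both $\lambda^\pm/\kappa^\pm$ are strips. In that case put $e^\pm=\ell(\lambda^\pm)-\ell(\kappa^\pm)\in\{0,1\}$. The numbers of runs satisfy $c=c^++c^--e^+e^-$, so

$$
S_{\lambda/\kappa}(a)=2^{\max(e^+,e^-)}\,P_{\lambda^+/\kappa^+}(a)\,P_{\lambda^-/\kappa^-}(a).
\tag{2.3}
$$

Both $(\lambda^+,\lambda^-)$ and a pair $(\mu,\nu)$ of independent shifted processes are now described by two families of particles passing through the same gates. We colour the families $+$ and $-$. Let $A$ be the product of the $a_t$ over all moves. Let $w_1$ (resp. $w_2$) count the turns of gate $0$ at which exactly one family (resp. both families) moves. The weights are

$$
(\mu,\nu):\ A\,2^{w_1/2+w_2},\qquad
(\lambda^+,\lambda^-):\ A\,2^{w_1+w_2},
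\tag{2.4}
$$

where the second model is restricted by (1.4) at all times.

**Curves.** Forget the colours, and let $\omega$ be the resulting history of occupation numbers $0,1,2$ after each gate. It determines $A$, $w_1$ and $w_2$. Call a site with one particle a *single*. To recover the two families from $\omega$, we must colour the singles.

For a right step, the possible changes at sites $(x,x+1)$ are as follows.

- $(1,0)\to(0,1)$ or $(2,1)\to(1,2)$: a single moves to the neighbouring site and keeps its colour.
- $(2,0)\to(1,1)$ or $(1,1)\to(0,2)$: two adjacent singles of opposite colours are born or die.
- $(2,0)\to(0,2)$: no single is involved.

At gate $0$, the changes $0\to1$ and $1\to2$ create and destroy a single of either colour, while $0\to2$ involves no single. For a left step the arrows are reversed. There are no other constraints on the colours.

Draw the world lines of the singles. Join them where they are born or die in pairs, and extend them to the wall $x=0$ where they are born or die alone. There are no singles at times $0$ and $T$. We thus obtain disjoint simple curves: some number $L$ of closed *loops*, and $w_1/2$ *arcs* with both ends on the wall.

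At a given moment let $s_1>\dots>s_m$ be the singles and $\sigma_1,\dots,\sigma_m$ their colours. Put

$$
\tau_j=(-1)^{j-1}\sigma_j .
\tag{2.5}
$$

A pair event changes the ranks of the other singles by $0$ or $2$, and a wall event does not change them. Two consecutive singles have opposite colours exactly when they have the same $\tau$. The constraints therefore say that $\tau$ is constant on each curve. Hence colourings of $\omega$ correspond bijectively to choices of one *sign* $\tau$ per curve.

It remains to express (1.4). The difference of the lengths is $\sum_j\sigma_j$, which has the parity of $m$. So (1.4) holds if and only if

$$
\sum_j\bigl(\sigma_j-(-1)^{j-1}\bigr)=0 .
$$

This sum starts at $0$ and is unchanged by moves and pair events. At a wall event it changes by $\pm(\tau_m-1)$. Thus (1.4) holds at all times if and only if every arc has sign $+$.

Summing (2.4) over the colourings of $\omega$ gives

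$$
2^{L+w_1/2}\cdot A\,2^{w_1/2+w_2}\qquad\text{and}\qquad 2^{L}\cdot A\,2^{w_1+w_2},
$$

which are equal. In particular $\sum W=2^{\ell(\beta)-\ell(\alpha)}(\sum W')^2$, and we have proved the following.

**Theorem 1.** *Assume $0<\sum W'<\infty$. For the hook process $\lambda$ and two independent shifted processes $\mu,\nu$,*

$$
\bigl(\lambda^+(t)\uplus\lambda^-(t)\bigr)_{0\le t\le T}\overset{d}{=}\bigl(\mu(t)\uplus\nu(t)\bigr)_{0\le t\le T}.
\tag{2.6}
$$

*Given the history $\omega$ of $(\mu,\nu)$, the signs of its curves are independent and uniform. Keeping the signs of the loops and resetting those of the arcs to $+$ produces the hook process.*

The equality of weights holds history by history. So for each multiset $M$ we also have an identity of symmetric functions,

$$
\sum_{\lambda^+\uplus\lambda^-=M}S_\lambda(\mathbf x)S_\lambda(\mathbf y)
=\sum_{\mu\uplus\nu=M}P_\mu(\mathbf x)Q_\mu(\mathbf y)\,P_\nu(\mathbf x)Q_\nu(\mathbf y).
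\tag{2.7}
$$

## 3 Leading Walkers and Toeplitz Determinant

We take the packed case, use the coupling of Theorem 1, and fix a time $t$, which we omit from the notation. The two models differ only on arcs, so we estimate the probability that an arc reaches the leading walkers.

**The first arc.** Orient the world lines of colour $+$ forward in time and those of colour $-$ backward. Each loop is then consistently oriented. The sum of the colours of its singles to the right of a point is, up to a sign convention, its winding number about that point.

A single on an arc is joined to the wall without meeting any loop, so every loop has winding number zero about it. Therefore:

(*) To the right of a single on an arc, the loops carry equally many singles of each colour.

By (*) and (2.5), the singles on arcs have colours $+,-,+,\dots$ in the hook process, read from the right. The sum $H(x)$ of these colours over sites greater than $x$ is thus $0$ or $1$.

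Let $s$ be the rightmost single on an arc. By (*), $\lambda^+$ and $\lambda^-$ have the same number of parts greater than $s$. Write this number as $\iota-1$, and put $\iota=\infty$ if no single lies on an arc. Then $\iota$ depends only on $\omega$, and

$$
(\lambda^+_i,\lambda^-_i)=(\mu_i,\nu_i)\quad(i<\iota),\qquad \lambda^+_\iota=s>\lambda^-_\iota .
\tag{3.1}
$$

Let $n^\pm(x)$ count the parts of $\lambda^\pm$ greater than $x$. Reversing the signs of all loops preserves the law of $\lambda$ given $\omega$. Denoting the result by a tilde, we have

$$
\tilde n^+=n^-+H,\qquad \tilde n^-=n^+-H .
$$

Since $H\ge0$, it follows that $\tilde\lambda^+_i\ge\lambda^-_i$ and $\tilde\lambda^-_i\le\lambda^+_i$. Put $\varepsilon_i=\operatorname{sgn}(\lambda^+_i-\lambda^-_i)$. Then $\varepsilon_i+\tilde\varepsilon_i\ge0$ always. This sum equals $0$ if $\iota>i$, and it equals $2$ if $\iota=i$. Hence

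$$
\operatorname{Prob}(\iota=i)\le \mathbb E\,\varepsilon_i,\qquad\text{with equality for } i=1.
\tag{3.2}
$$

If $\lambda_i<i$ then $\varepsilon_i=0$. Otherwise $\lambda^+_i-\lambda^-_i=\lambda_i-\lambda'_i+1$. In the packed case $\lambda$ and $\lambda'$ have the same law, so

$$
\mathbb E\,\varepsilon_i=\delta_i:=\operatorname{Prob}\bigl(\lambda_i\ge i,\ \lambda'_i-\lambda_i\in\{0,1\}\bigr).
\tag{3.3}
$$

If $\iota=1$, then $\mu_1=\lambda_1$ when the arc through $s$ has sign $+$, and $\mu_1<\lambda_1$ when it has sign $-$. If $\iota>1$, then $\mu_1=\lambda_1$.

**Atoms.** Put $f_i(h)=\operatorname{Prob}(\mu_i=h)$ and

$$
\rho_k=\max_{i\le k,\ h\ge0}\operatorname{Prob}(\lambda^+_i=h),\qquad
\rho'_k=\max_{i\le k,\ h\ge0}f_i(h).
$$

On the event in (3.3) we have $\lambda^+_i-\lambda^-_i\in\{0,1\}$, and there are at most $2i$ singles on sites $\ge\lambda^-_i$. Given $\omega$ and the loop signs, all arcs through these singles have sign $+$ with probability at least $4^{-i}$. In that case $(\mu_i,\nu_i)=(\lambda^+_i,\lambda^-_i)$. Independence and the Cauchy–Schwarz inequality now give

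$$
\delta_i\le4^i\operatorname{Prob}\bigl(\mu_i-\nu_i\in\{0,1\}\bigr)\le2\cdot4^i\sum_hf_i(h)^2 .
\tag{3.4}
$$

Thus $\delta:=\delta_1+\dots+\delta_k$ is at most $b_k\rho'_k$, where $b_k=3\cdot4^k$.

We also want a bound in terms of $\rho_k$. We claim that

$$
f_i(h)^2\le4^{i-1}\operatorname{Prob}(\lambda^+_i=h).
\tag{3.5}
$$

If $\mu_i=\nu_i=0$, the fold has at most $2i-2$ parts, and $\lambda^+_i=0$ by (1.4). If $\mu_i=\nu_i=h\ge1$, then site $h$ is doubly occupied and exactly $2i-2$ particles lie to its right. Given such an $\omega$, all loops through singles to the right of $h$ have sign $+$ with probability at least $4^{1-i}$. The hook colours there then alternate, so $\lambda^+_i=h$. This proves (3.5).

By (3.1)–(3.3), the laws of $\mu_i$ and $\lambda^+_i$ are within $\delta$ in total variation for $i\le k$. Hence $\sum_hf_i(h)^2\le\rho_k+\delta\max_hf_i(h)$. With (3.4) and (3.5), this gives

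$$
\delta\le b_k\bigl(\rho_k+2^k\delta\sqrt{\rho_k}\bigr).
$$

If $2^kb_k\sqrt{\rho_k}\le\frac12$, then $\delta\le2b_k\rho_k$. Otherwise $\delta\le k\le k(2^{k+1}b_k)^2\rho_k$. We have obtained the following.

**Theorem 2.** *In the packed case, the coupling of Theorem 1 satisfies, at each time,*

$$
\mu_1\le\lambda_1,\qquad \operatorname{Prob}(\mu_1\ne\lambda_1)=\delta_1/2,
\tag{3.6}
$$

$$
\operatorname{Prob}\bigl((\lambda^+_i,\lambda^-_i)\ne(\mu_i,\nu_i)\text{ for some }i\le k\bigr)
\le\sum_{i\le k}\delta_i\le C_k\min(\rho_k,\rho'_k).
\tag{3.7}
$$

*The constant $C_k$ depends only on $k$.*

For $k=1$ the bound $\delta_1$ is optimal up to a factor two. Indeed, $\operatorname{sgn}(\mu_1-\nu_1)$ has mean $0$ and $\varepsilon_1$ has mean $\delta_1$, so no coupling can fail with probability less than $\delta_1/2$.

Theorem 1 also gives

$$
\operatorname{Prob}(\mu_1\le h)^2=\operatorname{Prob}(\lambda_1\le h,\ \lambda'_1\le h+1).
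\tag{3.8}
$$

For the measures (1.2) with $0\le x_i,y_j<1$, Gessel's formula [3] reads $\operatorname{Prob}(\lambda_1\le h)=D_h(\varphi)/Z^2$. Here $D_h(\varphi)$ is the $h\times h$ Toeplitz determinant with symbol

$$
\varphi(z)=\prod_i\frac{1+x_i/z}{1-x_i/z}\prod_j\frac{1+y_jz}{1-y_jz}.
$$

From (3.6) and (3.8) we get, for every $h\ge0$,

$$
\frac{D_h(\varphi)}{Z^2}\le\operatorname{Prob}(\mu_1\le h)\le
\min\left\{\frac{D_h(\varphi)}{Z^2}+\frac{\delta_1}2,\ \frac{\sqrt{D_h(\varphi)}}{Z}\right\}.
\tag{3.9}
$$

## 4 Total Variation in the Symmetric Case

Theorem 2 is meant for a fixed number of walkers. When the two specializations agree, a different argument handles many walkers at once.

Specialize the odd power sums of both alphabets to the same real numbers $p_1,p_3,\dots$, decaying exponentially. We call such a specialization *analytic*. The measures are then proportional to $S_\lambda^2$ and $P_\mu Q_\mu$, and (2.7) applies to them. Sums involving $p_k$ run over odd $k\ge1$.

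For an interval $I$ of positive integers, let $\Delta(I)$ be the total variation distance between the laws of $(\lambda^+\cap I,\lambda^-\cap I)$ and $(\mu\cap I,\nu\cap I)$.

**The kernel.** By Okounkov's theorem [19], the set $\{\lambda_j-j+1\}$ is determinantal with kernel

$$
K(x,y)=\sum_{n\ge0}J_{x+n}J_{y+n},\qquad
u(z)=\sum_{x\in\mathbb Z}J_xz^x=\exp\Bigl(2\sum_k\frac{p_k}{k}(z^k-z^{-k})\Bigr).
\tag{4.1}
$$

Its positive points form $\lambda^+$. For $x\ge1$, we have $x\in\lambda^-$ exactly when $-x$ is vacant.

Since $|u|=1$ on the unit circle, the translates of the real sequence $J$ form an orthonormal basis, and $K$ is an orthogonal projection. Since $u(-1/z)=u(z)$, we have $J_{-x}=(-1)^xJ_x$. For $x,y\ge1$ it follows that

$$
K(-x,-y)=\mathbf 1_{x=y}-(-1)^{x+y}\bigl(K(x,y)-J_xJ_y\bigr),
\tag{4.2}
$$

$$
(-1)^yK(x,-y)+(-1)^xK(y,-x)=J_xJ_y .
\tag{4.3}
$$

To see (4.3), note that its two terms are the sums of $(-1)^nJ_{x+n}J_{y-n}$ over $n\ge0$ and over $n\le0$. The sum over all $n$ vanishes by orthogonality.

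Put $v_{\pm k}=2p_k$ for odd $k$, and $v_k=0$ for even $k$. Differentiating $u$ gives $xJ_x=\sum_nv_nJ_{x-n}$, and hence

$$
(x-y)K(x,y)=\sum_{m,n\in\mathbb Z}v_{m-n}\bigl(\mathbf 1_{n\le0}-\mathbf 1_{m\le0}\bigr)J_{x-m}J_{y-n}.
\tag{4.4}
$$

For each odd $k$ exactly $2k$ pairs with $|m-n|=k$ contribute, and they satisfy $|m|,|n|\le k$.

**Fermionic states.** Suppose first that $I$ is finite. Take fermions $\psi_x$, $x\in I\cup(-I)$, with the canonical anticommutation relations. For a real symmetric matrix $0\le B\le1$, the quasi-free state [20] is defined by

$$
\langle\psi^*_{x_n}\cdots\psi^*_{x_1}\psi_{y_1}\cdots\psi_{y_n}\rangle_B=\det\bigl(B(x_i,y_j)\bigr).
$$

Monomials with unequal numbers of $\psi$ and $\psi^*$ have mean zero. This state obeys Wick's rule, and the occupation numbers $\psi_x^*\psi_x$ form the determinantal process with kernel $B$.

For an even operator $O$ we have

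$$
|\langle O\rangle_B-\langle O\rangle_{B'}|\le4\|O\|\,\|B-B'\|_1,
\tag{4.5}
$$

where $\|\cdot\|_1$ is the trace norm. A sharper bound is due to Bittel, Mele, Eisert and Leone [21], but (4.5) has a short proof. For a real unit vector $f$ put $\psi(f)=\sum_xf_x\psi_x$. The derivative of $\langle O\rangle_B$ in the direction $ff^{\mathsf T}$ is

$$
\bigl\langle\{\psi(f),[O,\psi(f)^*]\}\bigr\rangle_B .
$$

On normally ordered monomials this is the cofactor expansion of the determinant. Its modulus is at most $4\|O\|$. Diagonalizing $B'-B$ and integrating along the segment from $B$ to $B'$ gives (4.5).

**Two measurements of one state.** For $x\in I$ define

$$
\phi^+_x=\psi_x,\qquad \phi^-_x=(-1)^x\psi^*_{-x},\qquad
\chi_x=\frac{\phi^+_x+\phi^-_x}{\sqrt2},\qquad \eta_x=\frac{\phi^+_x-\phi^-_x}{\sqrt2}.
$$

This is the splitting of a charged fermion into two neutral ones from Ref. [8]. Both pairs of families satisfy the canonical relations. In the state $\langle\cdot\rangle_K$, the occupation numbers of $\phi^\pm$ have the law of $\lambda^\pm\cap I$. We show that those of $(\chi,\eta)$ have the law of $(\mu\cap I,\nu\cap I)$.

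Equations (4.2) and (4.3) give

$$
\langle\chi^*_x\eta_y\rangle_K=\langle\chi_x\eta_y\rangle_K=\tfrac12J_xJ_y,\qquad
\langle\chi^*_x\eta^*_y\rangle_K=\langle\chi_x\eta^*_y\rangle_K=-\tfrac12J_xJ_y .
$$

So the matrix of contractions between the two families has rank at most one. Consider a product of an even monomial in $\chi,\chi^*$ and an even monomial in $\eta,\eta^*$. In Wick's expansion, the mixed contractions combine into minors of this matrix of even size. All nonempty such minors vanish. Hence the two families of occupation numbers are independent.

The automorphism $\psi\mapsto\mathrm i\psi$ preserves the state and sends $\chi$ to $\mathrm i\eta$, so the two families have the same law. Finally,

$$
\chi^*_x\chi_x+\eta^*_x\eta_x=(\phi^+_x)^*\phi^+_x+(\phi^-_x)^*\phi^-_x .
$$

The square of the Laplace transform of that common law is therefore the Laplace transform of the fold. By (2.7), the common law is that of $\mu\cap I$.

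**Comparison.** Define $K_0$ on $I\cup(-I)$ by

$$
K_0(x,y)=K(x,y),\qquad K_0(-x,-y)=\mathbf 1_{x=y}-(-1)^{x+y}K(x,y)\qquad(x,y\in I),
$$

with zero off-diagonal blocks. Then $0\le K_0\le1$. In the state $\langle\cdot\rangle_{K_0}$, the families $\phi^+$ and $\phi^-$ have identical contractions and no mixed ones. The same holds for $\chi$ and $\eta$, with the same values, so the two measurements have the same law.

We apply (4.5) to each measurement, taking for $O$ the projection onto an event minus $\frac12$. This gives

$$
\Delta(I)\le4\|K-K_0\|_1,
$$

where $K$ is restricted to $I\cup(-I)$.

Put $h=\min I$ and $\gamma(I)=\sum_{x\in I}J_x^2$, and let $I_k$ be $I$ enlarged by $k$ sites on each side. By (4.2), the diagonal blocks of $K-K_0$ have trace norm $\gamma(I)$.

By (4.4), the matrix $\bigl((x+y)K(x,-y)\bigr)_{x,y\in I}$ is a sum of rank-one matrices with total trace norm at most $\sum_k4k|p_k|\gamma(I_k)$. Since

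$$
\frac1{x+y}=\int_0^\infty e^{-sx}e^{-sy}\,ds,
$$

dividing its entries by $x+y$ multiplies this bound by at most $1/(2h)$. There are two off-diagonal blocks. Infinite intervals follow by exhaustion, and we obtain the following.

**Theorem 3.** *For equal real analytic specializations, and any interval $I$ of positive integers with least element $h$,*

$$
\Delta(I)\le4\gamma(I)+\frac{16}{h}\sum_kk|p_k|\,\gamma(I_k).
\tag{4.6}
$$

For $I=[h,h']$ we have $\gamma(I)=K(h,h)-K(h'+1,h'+1)$. So the distance is controlled by the drop in the density of walkers across the interval, however many walkers it contains.

## 5 Scaling Limit

We begin with finitely many walkers. If rescaled random variables converge to a law without atoms, their largest atoms tend to zero. Applying (3.7) at finitely many times therefore gives the following.

**Corollary 4.** *Take any sequence of packed models as in section 2. Fix $k$ and $r$, and choose times $t_1,\dots,t_r$ in each model. Suppose that one of the vectors*

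$$
\bigl(\lambda^+_i(t_j)\bigr)_{i\le k,\,j\le r},\qquad \bigl(\mu_i(t_j)\bigr)_{i\le k,\,j\le r}
$$

*converges, after each coordinate is centred and scaled, to a law whose one-dimensional marginals have no atoms. Then the total variation distance between the two vectors tends to zero. In particular the other has the same limit with the same constants. Moreover, $\bigl(\lambda^-_i(t_j)\bigr)$ is asymptotically an independent copy.*

We now let the number of walkers grow. Fix a nonzero real analytic sequence $(p_k)$, apply section 4 to $(Np_k)$, and let $N\to\infty$. Put

$$
V(\theta)=4\sum_kp_k\cos k\theta,\qquad c=\max V,
$$

and let $\varpi$ be the law of $V(\theta)$ for uniform $\theta$. The function $V$ is analytic and nonconstant, and $V(\theta+\pi)=-V(\theta)$. So $\varpi$ has no atoms, and its support is $[-c,c]$.

By Parseval's identity,

$$
\sum_xJ_x^2e^{\mathrm isx/N}
=\int_0^{2\pi}u(e^{\mathrm i(\theta+s/N)})\,\overline{u(e^{\mathrm i\theta})}\,\frac{d\theta}{2\pi}
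\longrightarrow\int_0^{2\pi}e^{\mathrm isV(\theta)}\frac{d\theta}{2\pi}.
$$

Thus the measure with mass $J_x^2$ at $x/N$ converges to $\varpi$. Again by Parseval, its second moment equals that of $\varpi$.

Let $I^{(N)}$ be intervals whose end points, divided by $N$, tend to $c_1\in(0,\infty)$ and $c_2\in[c_1,\infty]$. Theorem 3 and dominated convergence give

$$
\limsup_{N\to\infty}\Delta(I^{(N)})\le\Bigl(4+\frac{16}{c_1}\sum_kk|p_k|\Bigr)\,\varpi([c_1,c_2]).
\tag{5.1}
$$

Conversely, suppose that $\varpi([c_1,c_2])>0$. Choose a Lipschitz function $f\ge0$ with compact support in $(c_1,c_2)$ and $\int f\,d\varpi>0$. Put

$$
Y=\sum_if(\lambda^+_i/N),\qquad Y'=\sum_if(\mu_i/N).
$$

By (4.2), $\operatorname{Prob}(x\in\lambda^+)-\operatorname{Prob}(x\in\lambda^-)=J_x^2$. By (2.7), $\operatorname{Prob}(x\in\mu)$ is the average of these two probabilities. Hence

$$
\mathbb EY-\mathbb EY'\longrightarrow\tfrac12\int f\,d\varpi>0 .
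\tag{5.2}
$$

Since $K$ is a projection, (4.4) and orthonormality give

$$
\operatorname{Var}Y=\tfrac12\sum_{x,y}\bigl(f(x/N)-f(y/N)\bigr)^2K(x,y)^2
\le4\operatorname{Lip}(f)^2\sum_kkp_k^2 .
$$

By (2.7), the same calculation with the odd extension of $f$ bounds $2\operatorname{Var}Y'$. If $Y$ and $Y'$ can be coupled to differ with probability $d$, the Cauchy–Schwarz inequality gives

$$
|\mathbb EY-\mathbb EY'|\le\sqrt d\,\Bigl(\sqrt{\operatorname{Var}Y}+\sqrt{\operatorname{Var}Y'}+|\mathbb EY-\mathbb EY'|\Bigr).
$$

By (5.2), $d$ stays away from zero. So even the distance between $\lambda^+\cap I^{(N)}$ and $\mu\cap I^{(N)}$ has a positive lower limit.

Finally we pass from intervals to rows. For $0<y<c$, the number of parts of $\lambda^+$ in $[yN,\infty)$ has mean $Ng(y)+o(N)$, where

$$
g(y)=\int\max(x-y,0)\,d\varpi(x)>0 .
$$

The same holds for $\lambda^-$. The variances are at most the means, since both processes are determinantal with symmetric kernels.

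If $k=o(N)$, then with probability tending to one the first $k$ parts of both $\lambda^\pm$ lie in $[yN,\infty)$. We apply (5.1) and let $y\uparrow c$.

If instead $k\ge\epsilon N$ along a subsequence, we choose $y<c$ with $g(y)<\epsilon$. With probability tending to one, $\lambda^+_k<yN$. Agreement of the first $k$ parts would then imply agreement on $[yN,\infty)$, which contradicts the lower bound above. We have proved the following.

**Theorem 5.** *Let both specializations be $(Np_k)$, where $(p_k)$ is fixed, real, nonzero and exponentially decaying.*

1. *The total variation distance between $(\lambda^+_i,\lambda^-_i)_{i\le k}$ and $(\mu_i,\nu_i)_{i\le k}$ tends to zero if and only if $k=o(N)$.*
2. *For intervals $I^{(N)}$ as above, $\Delta(I^{(N)})\to0$ if and only if $c_1=c_2$ or $c_1\ge c$.*

The second statement covers every interval of length $o(N)$ in the bulk at a macroscopic distance from the wall.

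## 6 Some Special Cases

### 6.1 Equal Weights

Let $\mathbf x$ and $\mathbf y$ consist of $M_1$ and $M_2$ copies of $a\in(0,1)$. The hook measure is then that of Ref. [3] with $N_1=M_1$ and $N_2=M_2$. The shifted measure is that of Ref. [4].

By Corollary 4, the two Tracy–Widom limit statements are equivalent for every ratio $M_1/M_2$, with the same constants. This answers the question in Ref. [3].

Tracy and Widom proved their limit for a fixed ratio in $(a^2,a^{-2})$. In that range Corollary 4 also proves the hook limit, which Ref. [3] derived without writing out the convergence estimates. For $M_1=M_2=N$, Theorem 5 applies with $p_k=a^k$. It gives $c=4a/(1-a^2)$, the centring constant of both papers.

### 6.2 Monotone and Unimodal Subsequences

In the packed case take $n$ right steps followed by $n$ left steps. Condition each step to contain exactly one move, which is an event depending only on $\omega$.

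At the turning time, $\lambda$ has the Plancherel law of size $n$. Let $g^\mu$ be the number of standard shifted tableaux of shape $\mu$. A pair $(\mu,\nu)$ with $|\mu|=m$ has weight proportional to

$$
\binom nm^2\,2^{m-\ell(\mu)}(g^\mu)^2\;2^{n-m-\ell(\nu)}(g^\nu)^2 .
$$

Since $\sum_{|\mu|=m}2^{m-\ell(\mu)}(g^\mu)^2=m!$, the size $m$ is binomial with parameters $(n,\frac12)$. Given $m$, the two diagrams are independent and have shifted Plancherel laws.

By the theorem of Sagan and Worley ([22], see also [4]), $\mu_1$ is distributed as the longest ascent pair of a uniform permutation of size $m$. After taking the inverse and the complement of the permutation, this is the length of its longest unimodal subsequence, one that first increases and then decreases.

Let $U$ and $U'$ be these lengths for independent uniform permutations of sizes $m$ and $n-m$. Let $L_n^\uparrow$ and $L_n^\downarrow$ be the longest increasing and decreasing lengths for one uniform permutation of size $n\ge1$. The proof of (3.6) used only the law of the signs given $\omega$ and the symmetry under conjugation, and both survive the conditioning. So there is a coupling with

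$$
\max(L_n^\uparrow,L_n^\downarrow-1)=\max(U,U'),\qquad U\le L_n^\uparrow,
$$

$$
\operatorname{Prob}(U\ne L_n^\uparrow)=\tfrac12\operatorname{Prob}\bigl(L_n^\downarrow-L_n^\uparrow\in\{0,1\}\bigr).
$$

This is an exact counterpart of Steele's asymptotic value $2\sqrt{2m}$ for the unimodal length [23].

For the Poissonized Plancherel measure of mean size $N^2$, take $p_1=\frac12$ and all other $p_k=0$ in section 5. Theorem 3 becomes

$$
\Delta([h,\infty))\le\Bigl(4+\frac{8N}h\Bigr)K(h-1,h-1).
$$

By Theorem 5, the first $o(N)$ rows and the first $o(N)$ columns are asymptotically independent in total variation. For finitely many rows, and in the sense of weak convergence, compare Refs. [24, 5].

### 6.3 Standard Tableaux of a Given Shape

Let $\alpha\subset\beta$ be strict partitions, and define their doubles by $\hat\alpha^\pm=\alpha$ and $\hat\beta^\pm=\beta$. Take $2|\beta/\alpha|$ right steps, and condition on one move per step.

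The hook process is then a uniform standard tableau of shape $\hat\beta/\hat\alpha$. List the contents of its boxes in the order of their entries, and replace each content $x$ by $\max(x,-x-1)$. By Theorem 1, this word is distributed as a uniform shuffle of the content words of two independent uniform shifted tableaux of shape $\beta/\alpha$.

For example, a random standard tableau of the $(n+1)\times n$ rectangle folds into two independent random tableaux of the shifted staircase $(n,n-1,\dots,1)$.

### 6.4 Free End Points

The argument of section 2 also applies to the orthogonal symmetry class. Let ordinary walkers on $\mathbb Z$ start packed and perform any finite sequence of normal and super steps to the right, not necessarily paired. Leave the end points free, and assume that the weights are nonnegative with finite total.

A normal step applies the gates in decreasing order, and a super step applies them in increasing order. In the superposition of two independent copies, the curves are $L$ loops and $m/2$ curves joining the $m$ singles at the final time. So there are $2^{L+m/2}$ colourings.

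Now weight the final diagrams $\tilde\kappa$ (colour $+$) and $\kappa$ (colour $-$) by $S_{\tilde\kappa/\kappa}(1)$. Their numbers of boxes of content $x$ differ by $\sum_{s_j>x}\sigma_j$. By (1.1), the weight is $2^{m/2}$ if all open curves have sign $+$, and zero otherwise. The total is again $2^{L+m/2}$.

Hence, at all times jointly, the superposition of two independent systems with free end points is the fold in time of one round trip. This round trip has one extra normal step and one extra super step, both of weight $1$, at its turning time. This is a discrete multi-time form of the superposition relation between orthogonal and unitary ensembles [25].

## 7 Conclusion and Discussion

The balanced hook process and a pair of independent shifted processes are two colourings of one system of curves. They differ only on the curves that reach the wall. In the packed case, such a curve reaches the first $k$ walkers with probability at most $C_k$ times the largest atom of their laws. The coincidence noticed in Ref. [3] therefore holds for every continuous scaling limit of finitely many walkers. For equal analytic specializations of size $N$, it holds in total variation for exactly $o(N)$ walkers.

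Three questions remain open here.

1. Section 4 needs a self-adjoint kernel, so we have not proved the threshold $o(N)$ for unequal specializations.
2. Our coupling bounds cover finitely many times. We have not shown that the leading trajectories agree throughout a time interval on the Airy scale.
3. Refs. [16] and [25] suggest that the arcs have a scaling limit of their own. Identifying it would describe how the two models differ on macroscopic intervals.
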